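# Sharp Calibration Thresholds for Distributed Nonparametric Sequential Detection on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

***Ganguly, Sahasranand and Sharma test a known noise distribution $P_0$ against all distributions that have divergence at least $\lambda$ from it and no smaller entropy. We determine what remains possible when $P_0$ is known only through $m$ noise samples. The alphabet is finite, every probability under $P_0$ is at least $1/K$, and $K\to\infty$ with $\lambda$, the error levels and the number of nodes fixed. For $m$ between a constant multiple of $K^{2/3}$ and $K$, the minimax expected delay is***
$$\min\{K/\sqrt m,\ \log^2K+e^{\kappa K/m}\},$$
***up to constant factors and an arbitrarily small change in $\kappa$. The constant $\kappa=\kappa(\lambda)$ is identified exactly through a one-dimensional approximation problem. Two sharp thresholds follow. Below $m=2\kappa K/\log K$, the entropy condition gains no test more than a constant factor. Above $m=\kappa K/(2\log\log K)$, the delay has the same order as with $P_0$ known. The lower bound covers centralised sequential tests, and the upper bound is attained over a noisy multiple access channel.***

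Key words: Distributed detection, unknown noise distribution, large alphabets, minimax lower bounds.

## I. Introduction

A spectrum sensor knows little about the signal it looks for, so it relies on what it knows about its own noise. That knowledge comes from a finite record taken while the channel is free. If an observation is a finely quantized vector, the record may be shorter than the alphabet.

Sequential detection over a noisy multiple access channel (MAC) was studied for parametric models in [2], and by universal source coding in [3]. Ganguly, Sahasranand and Sharma [1] showed that no source coder is needed if the alternative lies in
$$\mathcal C(P_0)=\{P:\ D(P\|P_0)\ge\lambda,\ H(P)\ge H(P_0)\}.$$
Their nodes accumulate the increments $-\log P_0(X)-H(P_0)-\lambda/2$. This works because
$$\sum_x\big(P_0(x)-P(x)\big)\log P_0(x)=D(P\|P_0)+H(P)-H(P_0),\tag{1}$$
which is at least $\lambda$ on $\mathcal C(P_0)$. Section VII of [1] allows an uncertain noise law, but assumes a nominal law close to it in divergence. We ask how many noise samples are needed before the entropy condition is of any use, and how many before they are as good as $P_0$ itself.

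The closest result is due to Bhattacharya and Valiant [4]; see also [5]. With $K$ symbols, a constant separation in total variation and $K^{2/3}\lesssim m\le K$ samples from one source, testing equality takes order $K/\sqrt m$ samples from the other. This is never below $\sqrt K$. Their model has no entropy condition.

Estimating the entropy takes order $K/\log K$ samples [6]–[8], and estimating the divergence takes at least that order from each source [9]. The test in [10] looks for a gap between two entropies, which the members of $\mathcal C(P_0)$ need not have. A trade-off between training and test samples appears in [11], where both hypotheses come with training data.

We show that the entropy condition creates a regime in which the delay is exponential in $K/m$, and we find the exact exponent. When $m$ is a large multiple of $K/\log K$, the delay is an arbitrarily small power of $K$. When $m$ is a large multiple of $K/\log\log K$, it has the order attainable with $P_0$ known. A record of this length may still miss almost all the mass of $P_0$.

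Several ideas in the proofs are borrowed. Pairing an unbiased estimate of an approximant with a dual pair of priors follows [7], [8], [12]. Convex duality was combined with complex analysis in [13]. Hiding rare symbols behind frequent ones is the usual device in lower bounds for closeness testing [4], [14]. Our fallback test is a weighted form of the test in [5].

Section II gives the model and the algorithm. Section III analyses one node, and Section IV proves the lower bounds. Section V combines them into the main theorem. Section VI gives two extensions, and Section VII closes.

## II. System Model

Logarithms are natural. The noise law $P_0$ is unknown, lives on a known finite alphabet $\mathcal X$, and satisfies
$$P_0(x)\ge 1/K\quad\text{for all }x\in\mathcal X.\tag{2}$$
Some such floor is necessary. For small $s$, the Bernoulli law with mean $s$ lies in $\mathcal C(P_0)$ when $P_0$ is Bernoulli with mean $e^{-1/s^2}$, yet the two are within $s$ in total variation (TV).

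A record $U_1,\dots,U_m$, i.i.d. from $P_0$, is given in advance to $L$ nodes and a fusion centre (FC). Node $l$ then observes an i.i.d. sequence $X_{k,l}$, $k\ge1$. Its law is $P_0$ under $H_0$, and some $P_{1,l}\in\mathcal C(P_0)$ under $H_1$. Given these laws, all samples are independent. We call such laws *admissible*.

At time $k$, node $l$ sends $Y_{k,l}\in\{-b,0,b\}$, based on the record and its own observations so far. The FC receives $\sum_lY_{k,l}+Z_k$. The $Z_k$ are i.i.d. with mean zero and finite variance, and are independent of the samples. The FC stops at a time $N$ and decides.

A test may be randomized and may depend on $\mathcal X$, $K$ and $m$. It is *valid* if, for all admissible laws, it stops almost surely with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$. Probabilities and expectations include the randomness of the record. The minimax delay under $H_i$ is
$$T_i(K,m)\triangleq\max_{|\mathcal X|\le K}\ \inf_{\text{valid tests}}\ \sup_{\text{admissible laws}}E_i[N].$$
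We write $T_i(K,\infty)$ when $P_0$ is revealed to the test, and $\bar T_i(K,m)$ when the entropy condition is deleted from $\mathcal C(P_0)$.

We fix $L$, $b>0$, the law of $Z_k$, $\lambda>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Positive constants $c,C$ may change from line to line, but never depend on $K$, $m$ or the unknown laws. Terms $o(1)$ vanish uniformly as $K\to\infty$.

**The exponent.** Let $d(q\|p)$ be the binary divergence, and put
$$v\triangleq\max\{p-q:\ 0\le q\le p\le1,\ d(q\|p)\le\lambda\},$$
$$\mathcal E(\tau)\triangleq\inf_G\ \sup_{r\in\mathbb R}\,|\log(1+r^2)-G(r)|.$$
Here $G$ ranges over real entire functions of exponential type at most $\tau$. Define
$$\tau_\lambda\triangleq\inf\{\tau>0:\ 2v\,\mathcal E(\tau)<\lambda\},\qquad \kappa\triangleq\tau_\lambda^2/4.$$

**The local tests.** We drop the node index. The parameters are chosen in Section III.

*Test A.* Hold out $U_1,\dots,U_n$. Let $A_x$ count the symbol $x$ in the next $\mathrm{Poi}((1-\zeta)m)$ samples of the record. Compute
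$$W_k=W_{k-1}-f(A_{X_k})+f(A_{U_k})-\gamma/2,\qquad W_0=0.$$
This is the recursion of [1], with a score $f(A_x)$ in place of $\log(KP_0(x))$ and a held-out sample in place of the known mean. Let $S$ be the Euclidean distance between the empirical laws of $X_1,\dots,X_n$ and $U_1,\dots,U_n$. Decide $H_1$ if $W_n\ge0$ or $S\ge s_0$, and $H_0$ otherwise.

*Test B.* Form counts $A_x,\tilde B_x,\tilde B'_x$ from disjoint parts of the record, of lengths $\mathrm{Poi}(m/2)$, $\mathrm{Poi}(n)$ and $\mathrm{Poi}(n)$. Form counts $B_x,B'_x$ from two disjoint batches of $\mathrm{Poi}(n)$ observations. All the lengths are independent. Decide $H_1$ exactly when
$$\hat Q\triangleq\frac1{n^2}\sum_x\frac{(B_x-\tilde B_x)(B'_x-\tilde B'_x)}{1+A_x}\ \ge\ \frac{q_0}2 .$$

A test decides arbitrarily if it needs more than $m$ record samples or more than $3n$ observations. For our parameters this has probability $o(1)$ by Chebyshev's inequality. We therefore analyse the tests with an unlimited supply, for which the counts are independent Poisson variables.

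The network operates in three steps.

(i) Every node runs the same local test and stays silent for $3n$ slots.

(ii) For the next $n_1$ slots, it sends $b$ if it decided $H_1$ and $-b$ otherwise.

(iii) The FC decides by the sign of the sum of these $n_1$ received values.

## III. Performance Analysis for a Single Node

Let $\mathcal B_\tau$ be the space of real entire functions of exponential type at most $\tau$ that are bounded on $\mathbb R$. Let $\Phi_a(r)=(1-\cos ar)/(\pi ar^2)$ be the Fejér density, whose Fourier transform is $(1-|u|/a)_+$. We use two classical facts about $g\in\mathcal B_\tau$ [15], [16].

- $|g(z)|\le\|g\|_\infty e^{\tau|\operatorname{Im}z|}$ for all complex $z$.
- $g*V=g$ for the de la Vallée Poussin kernel $V=[(\tau+h)\Phi_{\tau+h}-\tau\Phi_\tau]/h$, where $h>0$.

Put $I(\tau)=\int_\tau^\infty e^{-u}\,du/u$. Differentiation in $r$ shows that $\log(1+r^2)=2\int_0^\infty(1-\cos ur)e^{-u}\,du/u$. Hence $\log(1+r^2)=G_\tau(r)+\ell_\tau(r)$, where
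$$G_\tau(r)=2I(\tau)+2\int_0^\tau(1-\cos ur)\frac{e^{-u}}u\,du,\qquad \ell_\tau(r)=-2\int_\tau^\infty\cos(ur)\frac{e^{-u}}u\,du .$$
The function $G_\tau$ has type at most $\tau$, while $\ell_\tau$ is continuous and vanishes at infinity. Thus $\mathcal E(\tau)=\inf_{g\in\mathcal B_\tau}\|\ell_\tau-g\|_\infty$.

**Lemma 3.1.** The function $\mathcal E$ is strictly decreasing, and for all $\tau,h>0$,
$$\frac h{\tau+h}\,I(\tau+h)\le\mathcal E(\tau)\le2I(\tau).$$
Consequently $0<\kappa<\infty$, and $\kappa\sim\frac1{16}\log^2(1/\lambda)$ as $\lambda\to0$.

**Proof:** Taking $g=0$ gives the upper bound. The functional $g\mapsto\int gV-g(0)$ vanishes on $\mathcal B_\tau$ and has norm at most $2(\tau+h)/h$. Its value at $\ell_\tau$ is
$$2\int_\tau^\infty(1-\hat V(u))\frac{e^{-u}}u\,du\ge2I(\tau+h).$$
This gives the lower bound.

Let $a>1$, and let $\Pi$ be the Cauchy density of scale $a-1$. For small $c>0$, the function $M=\Pi-c\Phi_\tau$ is nonnegative and has integral $1-c$. Its transform equals $e^{-(a-1)|u|}$ for $|u|\ge\tau$, so $(\ell_\tau*M)(ar)=\ell_{a\tau}(r)$. For $g\in\mathcal B_\tau$, the function $r\mapsto(g*M)(ar)$ lies in $\mathcal B_{a\tau}$. Therefore $\mathcal E(a\tau)\le(1-c)\mathcal E(\tau)<\mathcal E(\tau)$.

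The choice $h=\tau$ shows that $\mathcal E(\tau)\to\infty$ as $\tau\to0$. The choice $h=1$ shows that $\log\mathcal E(\tau)\sim-\tau$ as $\tau\to\infty$. Finally, Pinsker's inequality and $d(q\|\frac12)\le4(q-\frac12)^2$ give $\sqrt\lambda/2\le v\le\sqrt{\lambda/2}$ for $\lambda\le1$. Hence $\tau_\lambda\sim\frac12\log(1/\lambda)$. ∎

The next lemma converts exponential type into the size of an unbiased estimate.

**Lemma 3.2.** Let $F$ be entire, with $|F(w^2)|\le M(|w|)e^{\omega|\operatorname{Im}w|}$ for all complex $w$, where $M$ is nondecreasing and $\omega\ge0$. Define $f$ by $e^zF(z)=\sum_jf(j)z^j/j!$. Then $E[f(\mathrm{Poi}(\theta))]=F(\theta)$ for $\theta\ge0$, and
$$|f(j)|\le(2+\omega)\,e^{\omega^2/8}M(\sqrt j).$$

**Proof:** Only the bound for $j\ge1$ needs proof. On the circle $z=je^{i\phi}$, $|\phi|\le\pi$, put $y=|\operatorname{Im}\sqrt z|=\sqrt j\sin(|\phi|/2)$. Then $\operatorname{Re}z=j-2y^2$. Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ give
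$$|f(j)|\le eM(\sqrt j)\,\frac{\sqrt j}\pi\int_0^\pi e^{\omega y-2y^2}\,d\phi .$$
Let $u=\sqrt j\phi/\pi$, so that $u\le y$. Then $\omega y-2y^2\le\omega^2/8-2(u-\omega/4)_+^2$. Integrating over $u\ge0$ bounds the right side by $eM(\sqrt j)e^{\omega^2/8}(\omega/4+\sqrt{\pi/8})$. ∎

**Lemma 3.3.** Let $\tau>\tau_\lambda$. There are $e_0<\lambda/(2v)$ and $C$ such that, for each $\epsilon\in(0,1]$, some real function $f$ satisfies
$$\big|E[f(\mathrm{Poi}(\epsilon t))]-\log t\big|\le e_0\quad\text{for all }t\ge1,$$
$$|f(j)|\le C\big(\log(j+e)+\epsilon^{-1}e^{\tau^2/(8\epsilon)}\big)\quad\text{for all }j\ge0.$$

**Proof:** Choose $g\in\mathcal B_\tau$ with $e_0=\|\ell_\tau-g\|_\infty<\lambda/(2v)$. Symmetrizing does not increase the error, so we take $g$ even. Let $G=G_\tau+g$. Since $G$ is even, $F(\theta)=G(\sqrt{\theta/\epsilon-1})$ is entire. It satisfies $|F(\epsilon t)-\log t|\le e_0$ for $t\ge1$. Define $f$ from $F$ as in Lemma 3.2.

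To bound $f$, let $r=\sqrt{w^2/\epsilon-1}$. The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ and the triangle inequality give
$$\sqrt\epsilon\,|\operatorname{Im}r|\le|\operatorname{Im}w|+\sqrt\epsilon,\qquad\sqrt\epsilon\,|r|\le|w|+1 .$$
Split $G=G^{(1)}+G^{(2)}$, where
$$G^{(1)}(r)=2\int_0^{\tau\sqrt\epsilon}(1-\cos ur)\frac{e^{-u}}u\,du .$$
From $|1-\cos z|\le\min(2,|z|)e^{|\operatorname{Im}z|}$ we get
$$|G^{(1)}(r)|\le C\log(2+|w|)\,e^{\tau|\operatorname{Im}w|}.$$
The function $G^{(2)}$ lies in $\mathcal B_\tau$, with norm at most $C+2\log(1/\epsilon)$. Hence
$$|G^{(2)}(r)|\le C\epsilon^{-1/2}e^{\tau|\operatorname{Im}w|/\sqrt\epsilon}.$$
Apply Lemma 3.2 to the two parts, with $\omega=\tau$ and $\omega=\tau/\sqrt\epsilon$ respectively, and add. ∎

**Theorem 3.4.** Fix $\delta\in(0,1)$ and $\kappa_+>\kappa$. There is $c_1>0$ with the following property. If $m\le K$ and $\log^2K+e^{\kappa_+K/m}\le c_1m$, then Test A can be run with
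$$n\le C(\log^2K+e^{\kappa_+K/m})$$
and with both error probabilities at most $\delta+o(1)$.

**Proof:** Choose $\tau>\tau_\lambda$ and $\zeta\in(0,1)$ with $\tau^2/(4(1-\zeta))<\kappa_+$. Put $\epsilon=(1-\zeta)m/K$, take $f$ from Lemma 3.3, and let $\gamma=\lambda-2ve_0>0$.

We have $A_x\sim\mathrm{Poi}(\epsilon t_x)$, where $t_x=KP_0(x)\ge1$. Since $\log^2(j+e)$ is concave and $E[A_x]\le K$,
$$E[f(A_x)^2]\le R^2,\qquad R\triangleq C\big(\log K+\epsilon^{-1}e^{\tau^2/(8\epsilon)}\big).$$
Set $n=\lceil144R^2/(\delta\gamma)^2\rceil$ and $s_0=2/\sqrt{\delta n}$. Then $n$ obeys the stated bound. For small $c_1$ we also have $n\le\zeta m/2$, so the record runs out with probability $o(1)$.

*Mean.* Let $P$ be the law of the observations. Under $H_0$, $E[W_n/n]=-\gamma/2$.

Under $H_1$, put $D=D(P\|P_0)\ge\lambda$. By convexity, the law $P_0+(\lambda/D)(P-P_0)$ has divergence at most $\lambda$ from $P_0$. By data processing, its TV distance from $P_0$ is at most $v$. Hence $\mathrm{TV}(P,P_0)\le vD/\lambda$. Now (1), the entropy condition and Lemma 3.3 give
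$$E[W_n/n]\ \ge\ D-2e_0\mathrm{TV}(P,P_0)-\frac\gamma2\ \ge\ \frac{D\gamma}\lambda-\frac\gamma2\ \ge\ \frac\gamma2 .$$

*Variance.* Conditioning on the counts $A_x$ gives
$$\operatorname{Var}(W_n/n)\le 2R^2/n+R^2\|P-P_0\|_2^2 .$$
If $\|P-P_0\|_2\le2s_0$, this is at most $18R^2/(\delta n)$. By Chebyshev's inequality, $W_n$ then has the wrong sign with probability at most $\delta/2$.

*The remaining alternatives.* The difference of the two empirical laws estimates $P-P_0$ with mean squared Euclidean error at most $2/n$. Its error is therefore below $s_0$ with probability at least $1-\delta/2$. On that event, $S<s_0$ under $H_0$, while $S\ge s_0$ whenever $\|P-P_0\|_2>2s_0$. A union bound finishes the proof. ∎

The rate in the next theorem is that of [4], [5]. We include a proof because our alternatives are separated in divergence, and their TV distance from $P_0$ can tend to zero.

**Theorem 3.5.** Fix $\delta\in(0,1)$. There is $C_0$ such that, for $C_0K^{2/3}\le m\le K$, Test B can be run with $n\le CK/\sqrt m$ and both error probabilities at most $\delta+o(1)$. The entropy condition is not needed.

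**Proof:** Put $u_x=P(x)-P_0(x)$, $s_x=P(x)+P_0(x)$ and $w_x=1/(1+A_x)$. Given the $A_x$, the statistic $\hat Q$ has mean $Q=\sum w_xu_x^2$ and variance
$$\sum_xw_x^2\Big(\frac{s_x^2}{n^2}+\frac{2u_x^2s_x}n\Big)\le\frac\Sigma{n^2}+\frac{2Q\sqrt\Sigma}n ,\tag{3}$$
where $\Sigma=\sum w_x^2s_x^2\le8\sum w_xP_0(x)^2+2Q$.

Since $E[w_x]\le2/(mP_0(x))$, we have $\sum w_xP_0(x)^2\le8/(\delta m)$ with probability at least $1-\delta/4$.

Under $H_1$, let $\chi=\sum u_x^2/P_0(x)\ge D(P\|P_0)\ge\lambda$. By Cauchy–Schwarz,
$$\chi^2\le Q\sum_x\frac{u_x^2(1+A_x)}{P_0(x)^2}.$$
By (2), the last sum has mean at most $2K\chi$. So $Q\ge q_0\triangleq\delta\lambda/(8K)$ with probability at least $1-\delta/4$. Under $H_0$, $Q=0$.

Let $Q_*=\max(Q,q_0)$. On the above events, $\sqrt\Sigma/Q_*\le CK/\sqrt m$, and an error requires $|\hat Q-Q|\ge Q_*/2$. Take $n=\lceil C_2K/\sqrt m\rceil$ with $C_2$ large. By (3), this deviation has conditional probability at most $\delta/2$. Finally, $n\le m/8$ if $C_0$ is large, so the samples run out with probability $o(1)$. ∎

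## IV. Lower Bounds for Any Algorithm

In this section the FC may see all observations directly. Put $\xi=(1-\alpha-\beta)/8$.

**Lemma 4.1.** Let $(P_0,P_1)$ be a random pair of laws on a fixed alphabet, admissible with probability at least $1-\xi$. Let $\mathbb Q_i$ be the joint law of $m$ samples from $P_0$ and $n$ samples from $P_i$, averaged over the pair. If $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le2\xi$, then
$$T_i(K,m)\ge4\xi n/L,\qquad i=0,1.$$
If $P_0$ is not random, the same bound holds for $T_i(K,\infty)$.

**Proof:** Let all nodes have the alternative $P_1$. Consider a valid test with $E_0[N]\le T$ for all admissible laws. The event $\{N\le n/L,\text{ decide }H_0\}$ depends only on the record, at most $n$ observations, and independent randomness.

By Markov's inequality, its probability under $\mathbb Q_0$ is at least $1-\xi-\alpha-LT/n$. Under $\mathbb Q_1$ it is at most $\beta+\xi$. The two differ by at most $2\xi$, so $LT/n\ge4\xi$. Exchanging the hypotheses gives the case $i=1$. Revealing a nonrandom $P_0$ changes nothing in this argument. ∎

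The first application is a variant of the two-point argument behind the $\log^2K$ term in entropy estimation [7], [8].

**Lemma 4.2.** For large $K$ and all $m$, including $m=\infty$, we have $T_i(K,m)\ge c\log^2K$.

**Proof:** Let $J=\lfloor K/2\rfloor$ and $\mathcal X=\{0,\dots,J\}$. Let $P_0$ put mass $1/2$ at $0$ and spread the rest uniformly. Put $s=(2\lambda+2)/\log J$. Let $P_1$ put mass $1/2-s$ at $0$ and spread the rest uniformly over a uniformly random set of $J'=\lfloor Je^{-2\lambda}\rfloor$ nonzero symbols. For large $K$,
$$D(P_1\|P_0)=d(\tfrac12+s\|\tfrac12)+(\tfrac12+s)\log(J/J')\in[\lambda,\,2\lambda+2].$$
The left side of (1) equals $s\log J=2\lambda+2$. Hence $P_1\in\mathcal C(P_0)$.

By Pinsker's inequality, the two laws of the pattern of zeros in $n$ observations are within $s\sqrt{2n}$ in TV. Given the pattern, a nonzero symbol repeats with probability at most $n^2/J'$. Given no repetition, the nonzero observations form a uniformly random list of distinct symbols under both hypotheses. Thus $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le s\sqrt{2n}+n^2/J'$. Apply Lemma 4.1 with $n=\lfloor c\log^2K\rfloor$ and $c$ small. ∎

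Write $\mathrm{poi}(a;\theta)=e^{-\theta}\theta^a/a!$. The next lemma is dual to Lemma 3.3, and has the same constant $1/8$ in the exponent.

**Lemma 4.3.** Let $0<\tau<\tau_\lambda$. There are probability measures $\sigma_+,\sigma_-$ on $[1,\infty)$, with all moments finite, such that $\sigma=\sigma_+-\sigma_-$ satisfies
$$\Gamma\triangleq\int\log t\,d\sigma>\frac\lambda v,\qquad\Big|\int\mathrm{poi}(a;\epsilon t)\,d\sigma\Big|\le5e^{-\tau^2/(8\epsilon)}\tag{4}$$
for all integers $a\ge0$ and all $\epsilon>0$.

**Proof:** Fix $\tau'\in(\tau,\tau_\lambda)$. By strict monotonicity, $\mathcal E(\tau')>\lambda/(2v)$. The functions $\int_0^{\tau'}h(u)\cos(ur)\,du$, with real $h\in L^1$, form a subspace of $C_0[0,\infty)$. They are even members of $\mathcal B_{\tau'}$, so their distance from $\ell_{\tau'}$ is at least $\mathcal E(\tau')$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $[0,\infty)$, of norm one, with
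$$\int\ell_{\tau'}\,d\mu>\frac\lambda{2v},\qquad\int\cos(ur)\,d\mu=0\quad(|u|\le\tau').$$

Let $\psi$ be the Fourier transform of a smooth even probability density supported in $[-1,1]$. For $0<s<\tau'-\tau$, put $\mu_s(dr)=\psi(sr)\mu(dr)$. This measure has norm at most one and finite absolute moments of every order. It annihilates $\cos ur$ for $|u|\le\tau$, and hence also $G_\tau$. As $s\to0$,
$$\int\log(1+r^2)\,d\mu_s=\int\ell_\tau\,d\mu_s\ \longrightarrow\ \int\ell_\tau\,d\mu=\int\ell_{\tau'}\,d\mu .$$
Fix $s$ for which the left side exceeds $\lambda/(2v)$. Since $\mu_s$ has total mass zero, $\tilde\mu=2\mu_s/\|\mu_s\|$ is a difference of two probability measures. Let $\sigma_\pm$ be their images under $t=1+r^2$. This gives the first part of (4).

For the second part, let $p_a(w)=e^{-w^2}w^{2a}/a!$. Then $|p_a(x+iy)|=e^{2y^2}\mathrm{poi}(a;x^2+y^2)$, and
$$\int_{\mathbb R}\mathrm{poi}(a;x^2+y^2)\,dx\le2+\int_1^\infty2x\,\mathrm{poi}(a;x^2+y^2)\,dx\le3 .$$
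Shifting the Fourier integral by $|u|/4$ in the imaginary direction gives $|\hat p_a(u)|\le3e^{-u^2/8}$. Now
$$p_a(\sqrt\epsilon\,r)=\frac1\pi\int_0^\infty\hat p_a(u)\cos(u\sqrt\epsilon\,r)\,du,$$
and $\tilde\mu$ annihilates the part with $u\le\tau/\sqrt\epsilon$. Therefore
$$\Big|\int\mathrm{poi}(a;\epsilon r^2)\,d\tilde\mu\Big|\le\frac6\pi\int_{\tau/\sqrt\epsilon}^\infty e^{-u^2/8}\,du\le5e^{-\tau^2/(8\epsilon)}.$$
Convolution in $a$ with $\mathrm{Poi}(\epsilon)$ replaces $\epsilon r^2$ by $\epsilon t$ and preserves this bound. ∎

We now build the hard instance. The alternative moves mass from symbols whose weights come from $\sigma_+$ to symbols whose weights come from $\sigma_-$. The first part of (4) makes the entropy increase. The second hides the move from observations taken one at a time. A third group of frequent symbols hides repetitions among the observations.

**Theorem 4.4.** Fix $0<\kappa_-<\kappa$. For large $K$ and $K^{2/3}\le m\le K$,
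$$T_i(K,m)\ge c\min\{K/\sqrt m,\ e^{\kappa_-K/m}\},\qquad i=0,1.$$

**Proof:** *Step 1: the prior.* Choose $\tau\in(2\sqrt{\kappa_-},\tau_\lambda)$, and take $\sigma_\pm$ and $\Gamma$ from Lemma 4.3.

A pair attaining the maximum that defines $v$ has $q<p<1$. It also has $d(q\|p)=\lambda$, since otherwise $p$ could be increased. By (4), $\lambda<\Gamma(p-q)$. Increase $p$ slightly, and then $q$ if it is zero. This gives
$$0<q<p<1,\qquad\lambda<d(q\|p)<\Gamma(p-q).$$
Choose $\zeta\in(0,1/4)$ so small that
$$(1-\zeta)\,d(q\|p)>\lambda,\qquad(1-\zeta)(1-2\zeta)\,\tau^2/4\ge\kappa_- .\tag{5}$$
Put $\epsilon=m/((1-2\zeta)K)\le2$. Define a law $\nu$ for a pair $(t,\varrho)$ as the following mixture.

| Probability | Law of $t$ | Value of $\varrho$ |
|---|---|---|
| $(1-\zeta)p$ | $\sigma_+$ | $q/p$ |
| $(1-\zeta)(1-p)$ | $\sigma_-$ | $(1-q)/(1-p)$ |
| $\zeta$ | $\theta/\epsilon$, where $\theta$ has density $8\theta^{-3}$ on $[2,\infty)$ | $1$ |

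Always $t\ge1$, and the first two components do not depend on $K$ or $m$. Put
$$D_*\triangleq\int\varrho\log\varrho\,d\nu=(1-\zeta)\,d(q\|p),\qquad\Delta_*\triangleq\int(1-\varrho)\log t\,d\nu=(1-\zeta)(p-q)\Gamma .$$
Then $\lambda<D_*<\Delta_*$.

Let $z=\int t^{-1}d\nu\in[c,1]$ and $J=\lfloor(1-\zeta)zK\rfloor$. Draw $(t_x,\varrho_x)$, $x=1,\dots,J$, independently from the probability measure $(zt)^{-1}d\nu$. Set
$$P_0(x)=\frac{t_x}{S_0},\quad P_1(x)=\frac{\varrho_xt_x}{S_1},\qquad S_0=\sum_xt_x,\quad S_1=\sum_x\varrho_xt_x .$$

*Step 2: admissibility.* For a function $\phi(t,\varrho)$, the sum $K^{-1}\sum_xt_x\phi(t_x,\varrho_x)$ has mean $(1-\zeta+O(1/K))\int\phi\,d\nu$ and variance at most $K^{-1}\int t\phi^2d\nu$.

For $\phi=1$ this variance is $O(1/m)$. For $\phi=\varrho-1$, $\varrho\log\varrho$ and $(1-\varrho)\log t$ it is $O(1/K)$, because these functions vanish on the third component. Hence $S_0/K\to1-\zeta$ in probability, and $S_1/S_0=1+O_P(K^{-1/2})$.

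In particular, with probability $1-o(1)$ we have $S_0\le K$. Then (2) holds and $0\le\log t_x\le\log K$. Moreover, in probability,
$$D(P_1\|P_0)=\frac1{S_1}\sum_xt_x\varrho_x\log\varrho_x+\log\frac{S_0}{S_1}\ \to\ D_*,$$
$$\sum_x(P_0-P_1)(x)\log t_x=\frac1{S_1}\sum_xt_x(1-\varrho_x)\log t_x+\Big(1-\frac{S_0}{S_1}\Big)\sum_xP_0(x)\log t_x\ \to\ \Delta_* .$$
By (1), $H(P_1)-H(P_0)\to\Delta_*-D_*>0$. So the pair is admissible with probability $1-o(1)$.

*Step 3: Poisson counts.* Let $\log K\le n\le m/2$. Put $\eta=2n/K$ and $h=\eta/\epsilon\le1$. Under $H_i$, consider conditionally independent counts
$$A_x\sim\mathrm{Poi}(\epsilon t_x),\qquad B_x\sim\mathrm{Poi}(\eta\varrho_x^{\,i}t_x).$$
By Step 2, their totals are at least $m$ and $n$ with probability $1-o(1)$. List each multiset in random order and keep the first $m$ and $n$ entries respectively. This reproduces $\mathbb Q_i$ up to $o(1)$ in TV.

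Averaged over the prior, the pairs $(A_x,B_x)$ are i.i.d. with law $M_i/z$, where
$$M_i(a,j)=\int\mathrm{poi}(a;\epsilon t)\,\mathrm{poi}(j;\eta\varrho^{\,i}t)\,t^{-1}d\nu .$$
The squared Hellinger distance is subadditive over products, and $J/z\le K$. Hence
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\Big(K\sum_{a,j}\big(\sqrt{M_1}-\sqrt{M_0}\big)^2\Big)^{1/2}+o(1).\tag{6}$$
Each summand is at most $|M_1-M_0|$, and also at most $(M_1-M_0)^2/M_0$. Only the first two components of $\nu$ contribute to $M_1-M_0$.

*Step 4: cells with $j\ge3$ or $a>6/h$.* Markov's inequality for third factorial moments gives
$$\Pr(\mathrm{Poi}(\eta\varrho^{\,i}t)\ge3)\le C\eta^3t^3,\qquad\Pr(\mathrm{Poi}(\epsilon t)>6/h)\le(\epsilon th)^3=\eta^3t^3 .$$
Since $\sigma_\pm$ have finite moments, these cells contribute at most $C\eta^3\le C\eta^2\epsilon$ to the sum in (6).

*Step 5: cells with $j\le2$ and $a\le6/h$.* Keep only the third component of $\nu$, with $\theta\in[a+2,a+3]$. There $h\theta\le9$, so $\mathrm{poi}(j;h\theta)\ge ch^j$. Stirling's bound gives $\mathrm{poi}(a;\theta)\ge c(1+a)^{-1/2}$. Thus
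$$M_0(a,j)\ge c\,\epsilon h^j(1+a)^{-5}.\tag{7}$$

Put
$$\Lambda_a=\int\mathrm{poi}(a;\epsilon t)\,d\sigma,\qquad\bar\Lambda_a=\int t\,\mathrm{poi}(a;\epsilon t)\,d(\sigma_++\sigma_-).$$
Uniformly in $s\ge0$, the probabilities $\mathrm{poi}(j;s)$ for $j=0,1,2$ equal $1-s$, $s$ and $0$, up to $O(s^2)$. Also
$$\int(1-\varrho)\,\mathrm{poi}(a;\epsilon t)\,d\nu=(1-\zeta)(p-q)\Lambda_a .$$
Therefore
$$|M_1(a,j)-M_0(a,j)|\le\eta|\Lambda_a|\,\mathbf 1\{j\le1\}+C\eta^2\bar\Lambda_a .\tag{8}$$

Since $\epsilon\le2$ and $\sigma_\pm$ have all moments, $\sum_a(1+a)^r\bar\Lambda_a\le C_r$ for every positive integer $r$. So $\bar\Lambda_a$ decays faster than any power of $a$, uniformly in $\epsilon$. Combining $|\Lambda_a|\le\bar\Lambda_a$ with (4) and (5) gives
$$\Lambda_a^2\le25\,e^{-(1-\zeta)\tau^2/(4\epsilon)}\bar\Lambda_a^{2\zeta}\le25\,e^{-\kappa_-K/m}\bar\Lambda_a^{2\zeta}.$$
By (7) and (8), the present cells contribute at most
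$$C\sum_a(1+a)^5\Big(\frac{\eta^2\Lambda_a^2}{\epsilon h}+\frac{\eta^4\bar\Lambda_a^2}{\epsilon h^2}\Big)\le C\big(\eta\,e^{-\kappa_-K/m}+\eta^2\epsilon\big).$$

*Step 6: conclusion.* Substitution in (6) gives
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le C\Big(ne^{-\kappa_-K/m}+\frac{n^2m}{K^2}\Big)^{1/2}+o(1).$$
Take $n=\lfloor c\min\{K/\sqrt m,e^{\kappa_-K/m}\}\rfloor$ with $c$ small. Then $n\le m/2$, because $m\ge K^{2/3}$. If $n\ge\log K$, Lemma 4.1 proves the theorem. If $n<\log K$, Lemma 4.2 already does. ∎

## V. Asymptotic Results

Define
$$\Psi(s)\triangleq\min\{K/\sqrt m,\ \log^2K+e^{sK/m}\}.$$

**Theorem 5.1.** In the model of Section II, fix $0<\kappa_-<\kappa<\kappa_+$. There are constants $c,C,C_0$ such that, for large $K$, all $C_0K^{2/3}\le m\le K$ and $i=0,1$,
$$c\,\Psi(\kappa_-)\le T_i(K,m)\le C\,\Psi(\kappa_+).$$
The lower bound also holds for centralised tests. Moreover, $\bar T_i(K,m)\le CK/\sqrt m$ and $T_i(K,\infty)\asymp\log^2K$.

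**Proof:** We have $\Psi(\kappa_-)\le\log^2K+\min\{K/\sqrt m,e^{\kappa_-K/m}\}$. So Lemma 4.2 and Theorem 4.4 give the lower bound.

For the upper bound, let $\alpha_0=\min(\alpha,\beta)$ and $\delta=\alpha_0/(4L)$. Use Test A if $\log^2K+e^{\kappa_+K/m}\le K/\sqrt m$, and Test B otherwise. Since $K/\sqrt m\le C_0^{-3/2}m$, the hypothesis of Theorem 3.4 holds in the first case when $C_0$ is large.

For large $K$, the probability that some node errs is at most $\alpha_0/2$. If no node errs, the FC errs with probability at most $\operatorname{Var}(Z_1)/(n_1L^2b^2)$. A constant $n_1$ makes this at most $\alpha_0/2$. The test is thus valid, and $N=3n+n_1\le C\Psi(\kappa_+)$.

Test B alone gives the bound on $\bar T_i$. A node that knows $P_0$ can simulate a record of length $K$, so $T_i(K,\infty)\le C\log^2K$. Lemma 4.2 gives the reverse inequality. ∎

**Corollary 5.2.** Fix $\rho>0$ and let $K\to\infty$. For $i=0,1$:

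a) If $\rho<2\kappa$ and $C_0K^{2/3}\le m\le\rho K/\log K$, then $T_i(K,m)\asymp\bar T_i(K,m)\asymp K/\sqrt m$.

b) If $\rho\ge2\kappa$ and $m\sim\rho K/\log K$, then $T_i(K,m)=K^{\kappa/\rho+o(1)}$.

c) If $\rho<\kappa/2$ and $m\sim\rho K/\log\log K$, then $T_i(K,m)=(\log K)^{\kappa/\rho+o(1)}$.

d) If $\rho>\kappa/2$ and $m\ge\rho K/\log\log K$, then $T_i(K,m)\asymp T_i(K,\infty)\asymp\log^2K$.

**Proof:** For a), choose $\kappa_->\rho/2$ and put $u=K/m\ge(\log K)/\rho$. For large $K$,
$$\kappa_-u\ge\tfrac12\log K+(\kappa_--\rho/2)u\ge\tfrac12\log(Ku)=\log(K/\sqrt m).$$
Hence $\Psi(\kappa_-)=K/\sqrt m$. Also $T_i\le\bar T_i\le CK/\sqrt m$.

Parts b) and c) follow by letting $\kappa_\pm$ tend to $\kappa$. For d), choose $\kappa_+<2\rho$ and discard any record samples beyond the first $K$. Lemma 4.2 supplies the lower bound. ∎

Part a) marks the limit of the approach in [1]. Below the first threshold, no test gains more than a constant factor in worst-case delay from the entropy condition. Beyond it, the delay falls polynomially below the closeness-testing rate of [4], and doubling the record halves the exponent of $K$. Parts c) and d) locate the point where further calibration stops improving the order of the delay.

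## VI. Further Generalizations

Suppose that node $l$ has its own unknown noise law $P_{0,l}$ satisfying (2), its own record of length $m$, and an alternative in $\mathcal C(P_{0,l})$. Theorem 5.1 still holds. The algorithm is unchanged. For the lower bound, draw an independent copy of the prior at each node. This multiplies the TV distance and the probability of inadmissibility by at most $L$, which affects only the constants.

Thus, with $m\sim\rho K/\log K$ samples per node and $\rho\ge2\kappa$, the delay is $K^{\kappa/\rho+o(1)}$ for every fixed $L$. If the nodes have a common noise law and pool their records in advance, it is $K^{\kappa/(L\rho)+o(1)}$.

The lower bounds also carry over to densities. Replace each symbol $x$ by the uniform law on $[x,x+1)$. This preserves divergences and turns entropy into differential entropy, and the cell index is a sufficient statistic. So the bounds hold for any family of densities that contains these histograms. We claim no upper bound for general densities.

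## VII. Conclusions

For the alternatives of [1] and a noise law with probabilities at least $1/K$, we have found how the minimax delay depends on the length of the noise record, at fixed error levels. The entropy condition begins to help at $2\kappa K/\log K$ samples. It yields its full benefit, in order of magnitude, at $\kappa K/(2\log\log K)$ samples. Both leading constants are sharp.

Between the thresholds, our bounds determine the logarithm of the delay to first order, but not the delay up to a constant factor. Records shorter than order $K^{2/3}$, vanishing error levels and a growing number of nodes are not treated.
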